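# Memory Bounds for Outperforming Energy Detection on the Binary-Input AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid preamble and energy detection (HyPED) needs a single accumulator, whereas decoder-aided detection (DAD) works on the whole received packet. We ask how much a one-pass detector that knows the codebook must remember in order to outperform HyPED. All results are asymptotic in the blocklength, at a fixed rate $R$ below the capacity of the binary-input AWGN channel. For random codes and an append-only buffer, there is a sharp threshold at every SNR: the memory per sample $B^*$ at which the information bottleneck function equals $R$. Below it, HyPED minimizes every weighted sum of the false alarm and missed detection rates up to a factor $1+o(1)$. Above it, we determine the exact false alarm exponent at a fixed missed detection rate. For memory that can be overwritten, random codes have the same exponent to first order in the low-SNR limit. At every SNR, we also construct reliable codes for which overwriting lowers the threshold by at most a factor of two.

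## I. Introduction

A receiver for sporadic traffic has to examine every slot, although most slots are empty. The resources of its detector therefore matter as well as its error rates. Joint detection and decoding (JDD) improves the error rates by using the payload for detection. Its error exponents were studied in [2]–[4], and finite-blocklength bounds were given in [5].

Obermüller, Clausius, Rübenacke and ten Brink [1] compare two JDD schemes on the binary-input AWGN (BI-AWGN) channel. HyPED treats the payload as uncoded and adds one term per sample. DAD decodes and then correlates the packet with the decoded word. It performs much better, at a higher cost. Neither [1] nor [2]–[5] settles whether some inexpensive detector could obtain part of this gain. We study this question with memory as the cost and computation as free.

The closest lower bounds come from pseudorandomness. Noisy codewords look uniform to small-space algorithms [6], [7]. For a linear code at a fixed noise level, [7, Lemma 6.3] yields a memory bound proportional to the dual distance, but no sharp threshold. Memory bounds for learning from noisy samples [8]–[10] concern fresh random queries, to which the learner cannot be tailored in advance. The information bottleneck is the capacity of a compressing relay that does not know the codebook [11]. Knowing a random codebook is also known not to help lossless compression at rates above capacity [12]. In our problem, the codebook is fixed, known and decodable.

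Our contributions are as follows.

- For random codes and append-only buffers, we prove that HyPED is asymptotically optimal at all operating points below the threshold $B^*$ (Theorem 1).
- Above $B^*$, we show that HyPED can be outperformed on every code, and we find the exact false alarm exponent of append-only buffers on random codes (Theorem 2).
- For overwritable memory and random codes, we show that this exponent remains optimal to first order at low SNR (Theorem 3).
- For overwritable memory at any SNR, we construct reliable codes on which HyPED is asymptotically optimal below $B^*/2$ (Theorem 4).

*Notation.* Rates and memory are in nats. Vectors are bold. The average of $f$ over $\{\pm1\}^n$ is $\langle f\rangle$, and its average over the codebook is $\langle f\rangle_c$. The information density is $\imath(X;T)=\ln\frac{P(T|X)}{P(T)}$. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform over detectors, and "w.h.p." means with probability $1-o(1)$. Two laws are *close* if their total variation distance is $o(1)$. We ignore the rounding of lengths to integers.

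## II. Preliminaries

### A. System Model and Performance Metrics

The receiver observes $\mathbf y=\mathbf x+\mathbf z$ with i.i.d. $\mathcal N(0,\sigma^2)$ noise. We write $\rho=1/\sigma^2$ and denote the capacity by $C$. We use three laws:

- $P_0$: the slot is idle, so $\mathbf x=\mathbf 0$.
- $P_c$: $\mathbf x$ is uniform over $M$ codewords $\mathbf x_m\in\{\pm1\}^n$.
- $P_u$: $\mathbf x$ is uniform over $\{\pm1\}^n$.

The false alarm rate $P_\mathrm{FA}$ is the probability of detection under $P_0$. The missed detection rate $P_\mathrm{MD}$ is the probability of no detection under $P_c$. Fix $\epsilon_\mathrm{MD}\in(0,1)$. The *exponent* of a class of detectors on a given code is
$$A_n=-\tfrac1n\ln\inf\{P_\mathrm{FA}:P_\mathrm{MD}\le\epsilon_\mathrm{MD}\}.$$
A random code has $M=\lceil e^{nR}\rceil$ independent uniform codewords. "For most codes" means w.h.p. over this choice. The detector is chosen after the code.

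### B. HyPED and DAD

Without a preamble, HyPED thresholds
$$\Lambda=\frac{dP_u}{dP_0}=\prod_i e^{-\rho/2}\cosh(\rho y_i).$$
A preamble contributes its own likelihood ratio as a further factor. Since $\Lambda$ depends only on the magnitudes $|y_i|$, HyPED performs equally on all codes. By Stein's lemma, its exponent tends to $D=\rho/2-C$. DAD achieves $\rho/2-R$ by [1, Th. 2], which is a gain of $C-R$.

Let $\tilde\Lambda$ be obtained by rounding the logarithm of each factor down to a multiple of $n^{-2}$. Then $\tilde\Lambda\le\Lambda\le e^{1/n}\tilde\Lambda$. It can be accumulated in $O(\log n)$ bits if the slot is declared idle whenever some $|y_i|>n$, an event of probability $o(1)$.

### C. Detectors with Limited Memory

A one-pass detector updates a state $S_i$ from $(S_{i-1},y_i)$ and decides from $S_n$. The updates may depend arbitrarily on $i$, on the codebook and on fresh random bits. Let $B>0$, and fix any allowance $\omega_n=o(n)$ with $\omega_n/\ln n\to\infty$.

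- A *detector with memory $B$* has at most $e^{nB+\omega_n}$ states at each time. It may overwrite them freely.
- A *buffer detector of size $B$* has a register with at most $e^{\omega_n}$ values and a bit string of at most $nB$ nats. It may read the string at any time, but may only append to it.

Our comparisons of $P_c$ and $P_u$ are preserved by averaging over the random bits, so we prove them for deterministic detectors.

### D. Information Bottleneck Function

For one channel use with uniform input, let
$$F(B)=\sup\{I(X;U):X-Y-U,\ I(Y;U)\le B\}.$$
This function is concave and nondecreasing, and it grows from $0$ to $C$. For $0<R<C$, define $B^*$ by $F(B^*)=R$. Put $c_\lambda=\sup_B(F(B)-\lambda B)$. Each $B>0$ has a *slope* $\lambda\ge0$ with $F(B)=c_\lambda+\lambda B$.

We use the following coding theorem [13]. For every $\eta>0$, there is a quantizer $q$ of some fixed number $b$ of samples, with at most $bB$ nats of output, such that
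$$I(X^b;q(Y^b))\ge b(F(B)-\eta).\tag{1}$$
The theorem is stated for finite alphabets. We apply it after a fine scalar quantization, which changes $\mathrm E[X|Y]$ arbitrarily little in mean. The input of $q$ then fits into the register.

At low SNR,
$$2C/\rho\to1,\qquad F(B)/C\to1-e^{-2B}\qquad(\sigma\to\infty).\tag{2}$$
Indeed, with $\theta=\tanh(\rho Y)$, we have $I(X;U)=\frac12\mathrm E[\mathrm E[\theta|U]^2]+O(\rho^2)$ uniformly in $U$. Moreover, $\sigma\theta$ converges in mean square to a standard Gaussian, whose distortion-rate function is $e^{-2B}$.

## III. Memory-Limited Detection Schemes and their Bounds

### A. Two Auxiliary Results

Let $\Psi(\gamma)$ be the minimum of $P_\mathrm{MD}+\gamma P_\mathrm{FA}$ over the threshold of HyPED. We call HyPED *asymptotically optimal* in a class if every detector in the class satisfies
$$P_\mathrm{MD}+\gamma P_\mathrm{FA}\ge(1-o(1))\Psi(\gamma)\quad\text{uniformly in }\gamma>0.\tag{3}$$
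No such detector then improves both error rates of HyPED by a constant factor, even where both are exponentially small.

**Lemma 1.** *Consider either class of Section II-C. Suppose that the laws of $S_n$ under $P_c$ and $P_u$ are close for all its detectors with allowance $2\omega_n$. Then (3) holds with allowance $\omega_n$. It also holds if any preamble precedes the codeword and is used by HyPED as well.*

*Proof:* Put $w=\min(1,\gamma/\tilde\Lambda)$ and $z=\mathrm E_uw=\mathrm E_cw$. Then $z\ge\mathrm E_u\min(1,\gamma/\Lambda)=\Psi(\gamma)$. Let $\nu_c$ and $\nu_u$ be $P_c$ and $P_u$ reweighted by $w/z$. If $\phi(\mathbf y)$ is the probability of detection, then
$$P_\mathrm{MD}+\gamma P_\mathrm{FA}=\mathrm E_c[1-\phi]+\mathrm E_u[\phi\gamma/\Lambda]\ge e^{-1/n}z\,(1-\nu_c(\phi)+\nu_u(\phi)).$$

We show that a detector can simulate the reweighting online. Only the law of the magnitudes is changed by it. Given the earlier magnitudes, the density of the next one is multiplied by a nonincreasing function, which depends on the past only through the running value of $\tilde\Lambda$. The new magnitude is therefore stochastically smaller than the original one.

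The quantile map thus turns an observed magnitude $a$ into a magnitude $a'\le a$ with the required law. Flipping the sign with probability $\frac12(1-\tanh(\rho a')/\tanh(\rho a))$ gives it the matching reliability.

This front end uses $O(\log n)$ bits. It converts $P_c$ into $\nu_c$ and $P_u$ into $\nu_u$, up to an event of probability $o(1)$. The hypothesis gives $\nu_c(\phi)-\nu_u(\phi)=o(1)$.

With a preamble of likelihood ratio $\Lambda_\mathrm p$, condition on its samples, apply the bound with $\gamma/\Lambda_\mathrm p$, and average. ∎

The second lemma is a form of the strong converse in [13]. We prove it for continuous outputs by the change-of-measure method of [14].

**Lemma 2.** *Let $(\mathbf X,\mathbf Y)$ be $N$ uncoded channel uses, and fix $\lambda\ge0$ and $\delta>0$. Uniformly over finite-valued $T$ with $\mathbf X-\mathbf Y-T$, w.h.p. as $N\to\infty$,*
$$\imath(\mathbf X;T)\le\lambda\,\imath(\mathbf Y;T)+N(c_\lambda+\delta).$$

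*Proof:* Suppose that, for infinitely many $N$, the inequality fails with probability at least $e^{-k}$ for a constant $k$. Let $Q$ be the law conditioned on failure. Its relative entropy from the true law is at most $k$.

Let $K$ be uniform on $\{1,\dots,N\}$, and put $U=(K,T,X^{K-1},Y^{K-1})$. The chain rule and $\imath(\mathbf Y;T)=\imath(\mathbf X,\mathbf Y;T)$ give
$$\mathrm E_Q\imath(\mathbf X;T)\le N(\ln2-H_Q(X_K|U)),\qquad \mathrm E_Q\imath(\mathbf Y;T)\ge NI_Q(Y_K;U)-k.$$
By the chain rule and convexity, the density $g$ of $Y_K$ is within relative entropy $k/N$ of the true output density $p$. Likewise, the law of $X_K$ given $(Y_K,U)$ is on average within $k/N$ of the true posterior given $Y_K$.

Now draw $(X,Y)$ from the true law. With probability $\min(1,g(Y)/p(Y))$, draw $U'$ from $Q_{U|Y_K=Y}$. Otherwise let $U'$ be an erasure. Erasures have probability $o(1)$, so $I(Y;U')\le I_Q(Y_K;U)+o(1)$.

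By Pinsker's inequality, the laws of $(X,U')$ and $(X_K,U)$ are close. Since $X$ is binary,
$$\ln2-H_Q(X_K|U)=I(X;U')+o(1)\le c_\lambda+\lambda I_Q(Y_K;U)+o(1).$$
Hence $\mathrm E_Q[\imath(\mathbf X;T)-\lambda\imath(\mathbf Y;T)]\le N(c_\lambda+o(1))$, contradicting the definition of $Q$. ∎

### B. Converse Bound for Buffer Detectors

**Theorem 1.** *Let $F(B)<R$. For most codes, the laws of $S_n$ under $P_c$ and $P_u$ are close for all buffer detectors of size $B$. Consequently, HyPED is asymptotically optimal in this class.*

*Proof:* Choose $\delta>0$ and an integer $J$ with $R>F(B)+\delta+(\ln2)/J$. Put $\Gamma=e^{n(F(B)+\delta)}$, and split the slot into $J$ blocks of length $L=n/J$.

Let $T$ list the states at the ends of the blocks. Earlier buffer contents are prefixes of the final one, so $T$ has at most $e^{nB+o(n)}$ values. Each event $\{T=v\}$ is a product set over the blocks. Therefore
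$$f_v(\mathbf x)=P(v|\mathbf x)/P_u(v)$$
is a product of $J$ nonnegative functions, each of mean one and depending on one block.

In each factor, replace values below $1/n$ by zero and round the others down to powers of $1+1/n$. The product $\tilde f$ satisfies $\tilde f\le f_v$ and $\langle\tilde f\rangle\ge1-2J/n$. It belongs to a family of size $\exp(O(2^L\ln n))$ that depends on neither the code nor the detector.

An average of $M$ i.i.d. nonnegative variables with second moment at most $\Gamma$ falls $1/n$ below its mean with probability at most $\exp(-M/(2n^2\Gamma))$ [15]. Apply this to $\min(\tilde f,\Gamma)$ and take a union bound. For most codes, all detectors and all $v$,
$$\frac{P_c(v)}{P_u(v)}=\langle f_v\rangle_c\ge\langle\min(f_v,\Gamma)\rangle-\frac{2J+1}n.$$
The total variation distance between the two laws of $T$ is thus at most
$$P_u\{\imath(\mathbf X;T)>\ln\Gamma\}+(2J+1)/n.$$
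Under $P_u$, w.h.p. $\imath(\mathbf Y;T)=-\ln P_u(T)\le nB+o(n)$. Lemma 2, with the slope at $B$, shows that the distance vanishes. Lemma 1 completes the proof. ∎

Such a buffer cannot support decoding either. Otherwise, checking the decoded word against $\sqrt n$ further random code symbols would separate $P_c$ from $P_u$ for the extended code.

### C. Achievability Bound and Exact Exponent

The function $\tau\mapsto\tau F(B/\tau)$ is concave and nondecreasing. If $F(B)>R$, let $\tau^*\in(0,1)$ be the unique solution of $\tau F(B/\tau)=R$. If $F(B)<R$, put $\tau^*=1$.

**Theorem 2.** *Let $0<R<C$, and consider buffer detectors of size $B$.*

*(a) If $F(B)>R$, then $A_n\ge D+F(B)-R-o(1)$ for every code with $\lceil e^{nR}\rceil$ words.*

*(b) If $F(B)\ne R$, then for a random code, in probability,*
$$A_n\to\rho/2-\tau^*C.\tag{4}$$

*Proof:* (a) Multiply the samples by a sign sequence $\mathbf d$, apply the quantizer (1), and store its outputs $\mathbf u$. Declare a packet if
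$$\ln\tilde\Lambda\ge n(D-\eta)\quad\text{and}\quad\max_m\imath(\mathbf d\odot\mathbf x_m;\mathbf u)\ge n(F(B)-2\eta).$$
Under $P_u$, the second test passes with probability at most $Me^{-n(F(B)-2\eta)}$. Where the first test passes, $dP_0/dP_u\le e^{-n(D-\eta)}$. The product of these bounds is an upper bound on $P_\mathrm{FA}$ for every $\mathbf d$. For uniform $\mathbf d$, the law of large numbers gives $P_\mathrm{MD}=o(1)$, so some fixed $\mathbf d$ achieves this too.

(b) If $\tau^*=1$, HyPED attains (4). Otherwise take $\tau\in(\tau^*,1)$ and spend the whole buffer on the first $\tau n$ samples. Since $\tau F(B/\tau)>R$, most codes can be decoded reliably from the buffer, by (1) and the random coding theorem.

Declare a packet if this prefix has $\ln\tilde\Lambda\ge\tau n(D-\eta)$, and the remaining samples have correlation at least $(1-\eta)(1-\tau)n$ with the decoded word. Then $P_\mathrm{MD}=o(1)$ and
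$$P_\mathrm{FA}\le e^{-\tau n(D-\eta)}\,e^{-(1-\eta)^2(1-\tau)n\rho/2}.$$
Letting $\eta\downarrow0$ and $\tau\downarrow\tau^*$ proves achievability.

For the converse, take $\tau<\tau^*$. Let $\beta(s)$ be the probability of detection from the state $S_{\tau n}=s$ when the remaining samples are noise. The log-likelihood ratio of a transmitted suffix against noise is w.h.p. at most $(1-\tau)n\rho/2+n^{2/3}$. Hence a packet is detected with probability $o(1)$ from states outside
$$\mathcal S=\{s:\ln\beta(s)\ge-(1-\tau)n\rho/2-2n^{2/3}\}.$$
Every one-pass detector with $P_\mathrm{MD}\le\epsilon_\mathrm{MD}$ therefore satisfies
$$P_c(\mathcal S)\ge1-\epsilon_\mathrm{MD}-o(1),\qquad P_\mathrm{FA}\ge P_0(\mathcal S)\,e^{-(1-\tau)n\rho/2-o(n)}.\tag{5}$$
Theorem 1 applies to the prefix, because $F(B/\tau)<R/\tau$. Thus $P_u(\mathcal S)$ stays bounded away from zero, and Stein's lemma gives $P_0(\mathcal S)\ge e^{-\tau nD-o(n)}$. Let $\tau\uparrow\tau^*$. ∎

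Formula (4) connects the two schemes of [1]. It gives the HyPED exponent for all $B<B^*$. As $B\to\infty$, we have $\tau^*\to R/C$, which gives the DAD exponent.

### D. Overwritable Memory at Low SNR

A detector that overwrites can use the codebook to recompress its past repeatedly, so the count of the values of $T$ in Theorem 1 fails. We now show that overwriting has no first-order benefit at low SNR.

For $r\in(0,1)$, let $\tau_0=1$ if $1-e^{-2B}\le r$. Otherwise let $\tau_0\in(0,1)$ solve
$$\tau_0(1-e^{-2B/\tau_0})=r.\tag{6}$$

**Theorem 3.** *Fix $r\in(0,1)$, $B>0$ and $\epsilon>0$. For every sufficiently large fixed $\sigma$ and most codes of rate $R=rC$, the exponent of detectors with memory $B$ satisfies*
$$|A_n/C-(1-\tau_0)|\le\epsilon.$$

*Proof:* Achievability follows from Theorem 2 and (2). For the converse, put $\mathcal E=n\rho$. We prove the following claim.

*Claim.* Let $r>1-e^{-2B}$, where $r\ge1$ is allowed, and let $\delta>0$. For large $\sigma$, most codes of rate $rC$, all detectors with memory $B$ and all sets $\mathcal S$ of final states,
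$$P_c(\mathcal S)\le e^{\delta\mathcal E}P_u(\mathcal S)+o(1).\tag{7}$$

To deduce the theorem, apply the claim to the first $\tau n$ samples, with $\tau<\tau_0$ and parameters $r/\tau$ and $B/\tau$. By Cauchy–Schwarz, $P_u(\mathcal S)^2\le P_0(\mathcal S)(\cosh\rho)^{n}$. Then (5) gives
$$A_n\le(1-\tau)\rho/2+2\delta\rho+\rho^2/2+o(1),$$
which suffices by (2).

To prove the claim, we refine the states so that their likelihoods are nearly dominated by products $f_{\boldsymbol\mu}(\mathbf x)=\prod_i(1+\mu_ix_i)$ with $|\mu_i|\le1$. Choose $v\in(1-e^{-2B},1)$ and an integer $J$ with $v+6/J<r$. Put
$$L=n/J,\quad c=\frac1{8J^2},\quad\Gamma_1=e^{(v/2+1/J)\mathcal E},\quad\Gamma_2=e^{\mathcal E/J}.$$
Choose $\zeta>0$ with $6\cdot2^J\zeta<\min(c,\delta)$, then a small $\eta>0$, and finally a large $\sigma$. By (2), $M\ge\Gamma_1\Gamma_2e^{\mathcal E/J}$.

*Step 1: Large sets have small means.* Call a block *typical* if $\sum y_i^2\le(1+\eta)\sigma^2L$ and $\sum y_i^4\le4\sigma^4L$. This holds w.h.p. for every codeword. With $\theta_i=\tanh(\rho y_i)$, both $\sum\theta_i^4$ and $\|\boldsymbol\theta-\rho\mathbf y\|^2$ are at most $4\rho^2L$ on a typical block.

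Let $\mathcal A$ be a set of sequences of typical blocks, of total length $N\le n$, with $P_u(\mathcal A)\ge e^{-n(B+\eta)}$. Under $P_u(\cdot|\mathcal A)$, put $s=\mathrm E\|\mathbf Y\|^2/(N\sigma^2)$ and $a=\|\mathrm E\mathbf Y\|^2/(N\sigma^2)$. The Gaussian entropy bound and $\ln\cosh u\le u^2/2$ give
$$n(B+\eta)\ge\tfrac N2\left[s-1-\ln(s-a)-\rho s\right]\ge\tfrac N2\left[-\ln(1-a/s)-2\rho\right].$$
Thus $Na\le(1+\eta)n(1-e^{-2(B+\eta+\rho)})$, and
$$\|\mathrm E_u[\boldsymbol\theta|\mathcal A]\|\le\sqrt{\rho Na}+2\sqrt{\rho\mathcal E}\le\sqrt{v\mathcal E}.$$

Suppose that $|\mu_i|\le|\mathrm E_u[\theta_i|\mathcal A]|$ for all $i$. Then $\|\boldsymbol\mu\|^2\le v\mathcal E$ and $\sum\mu_i^4\le4\rho\mathcal E$. For $\alpha\in[0,1]$, the binomial series gives
$$\langle(1+\mu_ix_i)^{1+\alpha}\rangle\le1+\alpha(1+\alpha)\mu_i^2/2+\alpha\mu_i^4.$$
Markov's inequality with $\alpha=1/J$ yields
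$$\langle f_{\boldsymbol\mu}\mathbf 1\{f_{\boldsymbol\mu}>\Gamma_1\}\rangle\le e^{-2c\mathcal E}.\tag{8}$$

*Step 2: The code samples mixtures accurately.* Let $\mathcal D$ consist of all functions $\min(f_{\boldsymbol\mu},\Gamma_1)\min(f_{\boldsymbol\theta},\Gamma_2)$, where $\boldsymbol\mu$ and $\boldsymbol\theta$ have disjoint supports. They have mean at most one and are bounded by $\Gamma_1\Gamma_2$. The class has an $e^{-n}$-net of size $e^{O(n^2)}$ in the supremum norm.

By Bernstein's inequality, the expected Rademacher average of $\mathcal D$ over $M$ random codewords is $O(n^2e^{-\mathcal E/(2J)})$. Taking the convex hull leaves this average unchanged. Composing with $u\mapsto u_+$ at most doubles it, and the expected uniform sampling error is at most twice the average [16, Th. 4.12 and Lemma 6.3].

Hence, for any prescribed $t=t_n\ge1$, most codes satisfy
$$\langle(H-th)_+\rangle_c\le\langle(H-th)_+\rangle+te^{-c\mathcal E},\qquad\langle h\rangle_c\le2\tag{9}$$
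for all $H\in\operatorname{conv}\mathcal D$ and $h\in\mathcal D$. We will need only $J$ values of $t$.

*Step 3: Mixtures split into near-products.* Let $\boldsymbol\kappa$ be a random vector with entries in $[-1,1]$ and $\|\boldsymbol\kappa\|^2\le2\mathcal E$. We partition its range into at most $\lceil ne^{2\mathcal E/\zeta^3}\rceil$ cells and a remainder of probability at most $e^{-n}$. Conditionally on each cell, with $\bar{\boldsymbol\kappa}=\mathrm E\boldsymbol\kappa$ and $\boldsymbol\mu=(1-\zeta)\bar{\boldsymbol\kappa}$, we will have
$$\langle(\mathrm Ef_{\boldsymbol\kappa})^2/f_{\boldsymbol\mu}\rangle\le e^{5\zeta\mathcal E}.\tag{10}$$
This step is in the spirit of Eldan's decompositions into near-product measures [17].

Choose a closed ball that minimizes $(\text{radius})^2-\zeta^3\ln\Pr(\text{ball})$. Its probability is at least $e^{-2\mathcal E/\zeta^3}$. Make it a cell and repeat with the conditional law on its complement. This gives the stated count and remainder.

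A cap at distance $a$ from the center lies in a ball whose squared radius is smaller by $a^2$. By minimality, its probability within the cell is at most $e^{-a^2/\zeta^3}$. Integrating this tail shows that $\bar{\boldsymbol\kappa}$ is within distance one of the center, and that $\mathbf d=\boldsymbol\kappa-\bar{\boldsymbol\kappa}$ satisfies
$$\mathrm Ee^{\mathbf d^\mathsf T\mathbf u}\le\exp(\zeta^3\|\mathbf u\|^2/4+3\|\mathbf u\|)\quad\text{for all }\mathbf u.\tag{11}$$

Let primes denote an independent copy, and let $G=\operatorname{diag}(1/(1-\mu_i^2))$, so that $\|G\|\le1/\zeta$. The left side of (10) equals
$$\mathrm E\prod_i\Big[1+\frac{(\kappa_i-\mu_i)(\kappa_i'-\mu_i)}{1-\mu_i^2}\Big]\le\mathrm E\exp\big(\mathbf d^\mathsf TG(\boldsymbol\kappa'-\boldsymbol\mu)+\zeta\mathbf d'^\mathsf TG\bar{\boldsymbol\kappa}+\zeta^2\bar{\boldsymbol\kappa}^\mathsf TG\bar{\boldsymbol\kappa}\big).$$
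Apply (11) first to $\mathbf d$ and then to $\mathbf d'$. The logarithm of the right side is at most $(2\zeta+\zeta^3/2+2\zeta)\mathcal E+O(\sqrt{\mathcal E})$, which proves (10) for large $n$.

*Step 4: Refined states.* After block $j$, we define a variable $T_j$. It is either a failure symbol or a cell $s$, which determines the detector state and carries a vector $\boldsymbol\mu_s$. The variable $T_0$ is a single cell with the empty vector.

If $T_j$ is a failure or block $j+1$ is atypical, then $T_{j+1}$ is a failure. Otherwise let $\boldsymbol\kappa$ be $\boldsymbol\mu_{T_j}$ followed by the values $\theta_i$ of the new block. For each value of the new detector state, apply Step 3 to the conditional law of $\boldsymbol\kappa$ under $P_u$. This defines the new cells and their vectors.

Finally, declare the remainders, and all cells of probability below $e^{-n(B+\eta)}$, to be failures. For large $\sigma$ we have $2\rho/\zeta^3<\eta/2$, so this last operation removes $P_u$-probability at most $e^{-\eta n/3}$.

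Blocks are independent under $P_u$. By induction, each coordinate of $\boldsymbol\mu_s$ therefore equals $\mathrm E_u[\theta_i|s]$ times a power of $1-\zeta$. Hence $\|\boldsymbol\kappa\|^2\le2\mathcal E$ throughout, and (8) applies to every cell.

*Step 5: Domination.* Put $h_s=\min(f_{\boldsymbol\mu_s},\Gamma_1)$, $K_0=1$ and $K_{j+1}=K_j^2e^{6\zeta\mathcal E}$. Define
$$\varepsilon_j=1-\sum_{\text{cells }s}\big\langle\min\{P(T_j=s|\mathbf x),\,K_jP_u(s)h_s(\mathbf x)\}\big\rangle_c,$$
so that $\varepsilon_0=0$.

Given $\mathbf x$, the next block has density $p_u(\mathbf y)f_{\boldsymbol\theta}(\mathbf x)$. It is w.h.p. typical, and w.h.p. $f_{\boldsymbol\theta}(\mathbf x)\le\Gamma_2$ because $C<\rho$. After discarding $P_c$-mass $\varepsilon_j+o(1)$, the joint density of $T_j$ and this block, given $\mathbf x$, is thus at most
$$K_jP_u(s)p_u(\mathbf y)\,h_s(\mathbf x)\min(f_{\boldsymbol\theta}(\mathbf x),\Gamma_2).$$
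The remaining mass on failures is at most $K_j\Gamma_1\Gamma_2e^{-\eta n/3}=o(1)$. On a new cell $s'$, it is at most $K_jP_u(s')H(\mathbf x)$, where $H\in\operatorname{conv}\mathcal D$ and $H\le\mathrm E_u[f_{\boldsymbol\kappa}|s']$.

Write $f=f_{\boldsymbol\mu_{s'}}$. By (8), (10) and Cauchy–Schwarz,
$$\langle(H-th_{s'})_+\rangle\le\langle H\mathbf 1\{H>tf\}\rangle+\langle H\mathbf 1\{f>\Gamma_1\}\rangle\le e^{5\zeta\mathcal E}/t+e^{(5\zeta/2-c)\mathcal E}.$$
Using (9) with $t=K_{j+1}/K_j$, we obtain
$$\varepsilon_{j+1}\le\varepsilon_j+e^{-\zeta\mathcal E}+2K_{j+1}e^{-c\mathcal E}+o(1).$$
Since $K_J=e^{6(2^J-1)\zeta\mathcal E}$, the choice of $\zeta$ gives $\varepsilon_J=o(1)$. Therefore $P_c(\mathcal S)\le2K_JP_u(\mathcal S)+o(1)$, which implies (7). ∎

### E. Overwritable Memory at Any SNR

**Theorem 4.** *Let $F(2B)<R<C$. There are codes of rate $R+o(1)$, with vanishing synchronous decoding error, on which HyPED is asymptotically optimal among all detectors with memory $B$.*

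The construction is the Nisan–Zuckerman generator [18], used as a code. Its usual analysis requires the seed to be longer than the memory. Here the message may be far shorter than the memory. Following the idea of [19], we instead bound what the state reveals about it. The main task is to derive that bound from the channel noise when the input is coded.

*Proof:* Choose $\delta>0$ and $J$ with $R>F(2B)+\delta+(3\ln2)/J$. Let $L=n/J$, and let $\lambda$ be the slope at $2B$.

*The code.* A message is $(W,a_1,\dots,a_J)$, where $W$ has $M=\lceil e^{nR}\rceil$ values and each $a_j$ has $n^4$ values. Block $j$ is $\mathbf X_j=\mathbf c_j(W,a_j)$. All entries of the tables $\mathbf c_j$ are independent and uniform on $\{\pm1\}^L$.

Let the decoder require information density at least $L(C-\eta)$ in every block, where $0<\eta<C-R$. The transmitted word passes w.h.p. Another word passes with average probability at most $Mn^{4J}e^{-n(C-\eta)}+Jn^4e^{-L(C-\eta)}=o(1)$.

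Most tables also have the following *extractor property*. If $W$ has any law with all probabilities at most $4^{-L}$, and $a$ is uniform and independent, then $\mathbf c_j(W,a)$ is within $1/n$ of uniform. It suffices to check uniform laws on $4^L$ points. For one such law and one test set, Hoeffding's inequality bounds the failure probability by $\exp(-2n^24^L)$. There are at most $JM^{4^L}2^{2^L}$ cases. Fix tables that are reliable and have this property.

*The induction.* Let $Z_j$ be the state after block $j$. For $i\le t$ and $j\le t$, put
$$\iota_{i,t}=\ln\frac{P(Z_t|Z_i,\mathbf X)}{P_u(Z_t|Z_i)},\qquad V_{j,t}=(Z_{j-1},\mathbf X_j,Z_j,Z_t).$$
We prove two statements by induction on $t\le J$.

- (i) For $1\le j\le t$, the laws of $V_{j,t}$ under $P_c$ and $P_u$ are close.
- (ii) For $i\le t$, w.h.p. under $P_c$, $\ \iota_{i,t}\le\lambda nB+(t-i)L(c_\lambda+\delta)+o(n)$.

Both are trivial for $t=0$.

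For (i), let $V=V_{j,t-1}$ if $j<t$, and $V=Z_{t-1}$ if $j=t$. Its two laws are close by induction. The quantity $\ln(P(V|\mathbf X)/P_u(V))$ equals $\iota_{0,j-1}+L\ln2+\iota_{j,t-1}$ in the first case and $\iota_{0,t-1}$ in the second. By (ii) at earlier times, it is w.h.p. at most
$$\ln\Gamma=n(F(2B)+\delta)+L\ln2+o(n).$$
Also $P_c(V)\ge P_u(V)/2$ w.h.p. After discarding mass $o(1)$, all posterior probabilities of $W$ given $V$ are therefore at most $2\Gamma/M=o(4^{-L})$.

The index $a_t$ is independent of $(W,V)$. By the extractor property, the laws of $(V,\mathbf X_t)$ under $P_c$ and $P_u$ are close. The same kernel produces $V_{j,t}$ from this pair under both laws, which proves (i).

For (ii), fix $i<t$. For $i<j\le t$, define
$$\alpha_j=\ln\frac{P_u(Z_t|Z_j)}{P_u(Z_t|Z_{j-1})},\qquad\beta_j=\ln\frac{P_u(Z_t|Z_{j-1},\mathbf X_j)}{P_u(Z_t|Z_{j-1})}.$$
Under $P_u$ and given $Z_{j-1}$, these are $\imath(\mathbf Y_j;Z_t)$ and $\imath(\mathbf X_j;Z_t)$. By Lemma 2 and the memory bound, w.h.p. under $P_u$,
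$$\beta_j\le\lambda\alpha_j+L(c_\lambda+\delta),\qquad\sum_j\alpha_j=-\ln P_u(Z_t|Z_i)\le nB+o(n).\tag{12}$$
Each event in (12) is determined by a single $V_{j,t}$. By (i), all of them hold w.h.p. under $P_c$ as well.

It remains to compare $\iota_{i,t}$ with $\sum_j\beta_j$. Fix any input $\mathbf x$ and the state $Z_i$. For each possible value $z$ of $Z_t$, put
$$\Pi_z=\prod_{j=i+1}^t\frac{P_u(Z_t=z|Z_j)}{P_u(Z_t=z|Z_{j-1},\mathbf x_j)},$$
where $\mathbf x_j$ is block $j$ of the input and $0/0=0$. Each factor has conditional mean at most one given the past, so $\mathrm E\Pi_z\le1$. It follows that
$$\mathrm E\exp\Big(\iota_{i,t}-\sum_j\beta_j\Big)=\sum_zP(z|Z_i,\mathbf x)\,\mathrm E[\Pi_z\mathbf 1\{Z_t=z\}]\le1.$$
Thus $\iota_{i,t}\le\sum_j\beta_j+\sqrt n$ w.h.p., whatever the input. Together with (12), this proves (ii).

Statement (i) for $t=J$ and Lemma 1 complete the proof. ∎

By Theorems 2(a) and 4, the overwritable memory needed to outperform HyPED on every reliable code of rate $R$ lies between $B^*/2$ and $B^*$. The factor of two arises because $V_{j,t}$ contains states from two distant times.

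## IV. Numerical Results

By Theorem 3, a fraction $g\in(0,1)$ of the DAD gain is obtained in the low-SNR limit when $\tau_0=1-g(1-r)$. Solving (6), this takes $\frac{\tau_0}2\log_2\frac{\tau_0}{\tau_0-r}$ bits per sample. Table I evaluates this limiting formula.

**Table I.** Required memory in bits per sample for random codes in the low-SNR limit.

| $R/C$ | threshold | 50% of the gain | 90% | 99% |
|---|---|---|---|---|
| 0.25 | 0.21 | 0.23 | 0.34 | 0.66 |
| 0.50 | 0.50 | 0.59 | 0.95 | 1.68 |
| 0.75 | 1.00 | 1.23 | 1.92 | 3.10 |

At half of capacity, the first half bit per sample brings no first-order gain, while the second half bit brings more than 90% of the DAD gain. For a message of $k$ bits, the threshold corresponds to
$$k\sigma^2\cdot\frac1r\ln\frac1{1-r}$$
bits in total. In this limit, the detector must therefore store more than $\sigma^2$ times the length of the message.

## V. Conclusion and Outlook

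For random codes on the BI-AWGN channel, a buffer detector improves on HyPED only once its buffer is large enough for decoding. Beyond that point, it is exponent-optimal to compress a prefix, decode it, and verify the rest of the packet. Overwriting does not change this to first order at low SNR. For the worst code, it lowers the threshold by at most a factor of two at any SNR.

The exact threshold for overwritable memory at a fixed SNR remains open. So do sharp thresholds for linear codes and useful bounds at the short blocklengths of [1].

## References

[1] S. Obermüller, J. Clausius, M. Rübenacke and S. ten Brink, "Bounds for joint detection and decoding on the binary-input AWGN channel," arXiv:2409.01119.

[2] D. Wang, V. Chandar, S.-Y. Chung and G. Wornell, "Error exponents in asynchronous communication," *ISIT*, 2011.

[3] N. Weinberger and N. Merhav, "Codeword or noise? Exact random coding exponents for joint detection and decoding," *IEEE Trans. Inf. Theory*, 2014.

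[4] N. Weinberger and N. Merhav, "Channel detection in coded communication," *IEEE Trans. Inf. Theory*, 2017.

[5] A. Lancho, J. Östman and G. Durisi, "On joint detection and decoding in short-packet communications," arXiv:2109.13669.

[6] E. Haramaty, C. H. Lee and E. Viola, "Bounded independence plus noise fools products," *SIAM J. Comput.*, 2018.

[7] M. A. Forbes and Z. Kelley, "Pseudorandom generators for read-once branching programs, in any order," arXiv:1808.06265.

[8] S. Garg, P. K. Kothari, P. Liu and R. Raz, "Memory-sample lower bounds for learning parity with noise," arXiv:2107.02320.

[9] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123.

[10] "Sample–memory tradeoffs for one-pass learning with noisy labels," arXiv:2612.50783.

[11] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

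[12] X. Wu and L.-L. Xie, "Asymptotic equipartition property of output when rate is above capacity," arXiv:0908.4445.

[13] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, 1986.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[15] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, 2003.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[17] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

[18] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, 1996.

[19] R. Raz and O. Reingold, "On recycling the randomness of states in space bounded computation," *STOC*, 1999.
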